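# Learning Additive Polynomial Causal Models under Gaussian Measurement Error from Cumulants of Bounded Order

Claude

*Autonomous unpublished manuscript*

## Abstract

Rank constraints on cumulants have been proposed for learning linear causal structure when each variable is measured once, with Gaussian error of unknown variance. This paper develops such constraints for additive noise models in which every edge carries a polynomial of degree between $2$ and $k$. The noises may have any continuous distributions with finite moments, provided each leaf has either a nonzero noise cumulant of order between $3$ and $k$, or a sufficiently tight known bound on its error variance. We construct a matrix from cumulants of order at most $6k^5+k$. Isolated vertices aside, it loses rank exactly at a leaf, a superset of its parents, and the true error variances of those parents. The one possible exception is a root whose only child has no other parent. No faithfulness or genericity is assumed. For $p$ variables, bounded in-degree, and assumptions holding with margin $\lambda$, we obtain an algorithm that uses $\lambda^{-C}\log p$ samples and polynomial time. Here $C$ depends only on $k$ and the in-degree. The output is Markov equivalent to the hidden graph, and an edge can be reversed only on a path of single-parent vertices leaving a root.

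## 1 Introduction

Causal discovery reads a graph from the independence relations in data. Measurement error breaks these relations, because a noisy copy of a common cause does not screen off its effects. The problem is hardest when each variable has a single measurement and the error variances are unknown.

For linear models with non-Gaussian noise, much of the graph can still be recovered [K. Zhang *et al.*, 2018; Dai *et al.*, 2022; Yang *et al.*, 2022]. H. Zhang *et al.* [2025] observe that Gaussian errors leave cumulants of order three and higher unchanged, and they propose to test the rank of a cumulant matrix. They leave nonlinear relations as an open direction.

Nonlinearity raises two difficulties. First, a nonlinear equation ties the higher cumulants to the hidden variances, so the errors can no longer be ignored. Second, identifiability from the whole distribution does not give a usable test, since it may depend on cumulants of unbounded order or on an unstable deconvolution.

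We overcome both difficulties for additive polynomial mechanisms. Each structural equation becomes a differential equation for the moment series, and a Gaussian error shifts the derivative in that equation. A false causal explanation would supply a second differential equation. Taking commutators of the two, we reach a contradiction after a bounded number of steps, although the noise distributions are unknown.

Under the conditions of Section 2, we prove the following.

- An exact rank criterion identifies leaves, their parents, their mechanisms and their parents' error variances, with one exceptional type of root (Theorem 1). The cumulant order depends only on $k$.
- Given the graph, the mechanisms and the error variances of non-leaves are identified to first order (Proposition 1).
- For bounded in-degree and a quantitative margin in the conditions, a Markov equivalent graph is learned in polynomial time, from a sample of size logarithmic in the number of variables (Theorem 2).

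## 2 Additive Polynomial Measurement Error Model

Let $\mathcal G$ be a directed acyclic graph (DAG) on $p\ge2$ vertices, with parent sets $Pa(j)$. A *root* has no parent, a *leaf* has no child, and an *isolated* vertex is both. A *stem root* is a root that has exactly one child and is the only parent of that child. Fix an integer $k\ge2$.

**Definition 1 (Model).** The hidden variables $X_j$ and the measured variables $\tilde X_j$ satisfy

$$X_j=\sum_{i\in Pa(j)}f_{ji}(X_i)+n_j,\qquad \tilde X_j=X_j+e_j. \tag{1}$$

Each $f_{ji}$ is a polynomial with $f_{ji}(0)=0$ and $2\le\deg f_{ji}\le k$. All noises $n_j$ and errors $e_j$ are mutually independent. We put $f_{ji}=0$ for $i\notin Pa(j)$.

Measurements $\beta_jX_j+e_j$ with unknown $\beta_j\ne0$ are covered, since rescaling $X_j$ preserves the graph and the form of (1).

**Condition 1 (Gaussian errors).** $e_j\sim\mathcal N(0,\sigma_j^2)$, where $\sigma_j^2\ge0$ is unknown.

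**Condition 2 (Nondegenerate noises).** Each $n_j$ has finite moments of all orders and more than $2k^3$ support points.

Let $\bar d_j\in[\sigma_j^2,\infty]$ be a known upper bound on $\sigma_j^2$. The value $\infty$ means that nothing is known.

**Condition 3 (Leaves).** For every non-isolated leaf $\ell$, either $\kappa_a(n_\ell)\ne0$ for some $3\le a\le k$, or $\bar d_\ell<\sigma_\ell^2+\operatorname{Var}(n_\ell)$.

Here $\kappa_a$ is the cumulant of order $a$. Condition 3 prevents the entire noise of a leaf from being mistaken for measurement error. All other noises may be Gaussian.

**Objective.** From samples of $\tilde X$, we want to recover the d-separation relations of $\mathcal G$, together with edge directions and mechanisms.

## 3 Rank Constraints Under Measurement Error

We first show why the linear rank test does not carry over, and then construct its replacement.

### 3.1 The Linear Rank Test

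**Illustrative example.** Let $X_1\sim\mathcal N(0,v)$, $X_2=X_1^2+n_2$ and $X_3=X_1^2+n_3$. Then $X_2\perp\!\!\!\perp X_3\mid X_1$. The fourth-order test of H. Zhang *et al.* [2025] uses $c_{ij}=\operatorname{cum}(\tilde X_i,\tilde X_i,\tilde X_j,\tilde X_j)$. Here

$$c_{23}c_{11}-c_{12}c_{13}=0-(8v^3)^2\ne0,$$

so the independence is missed.

The cumulants are informative nonetheless. Since $\operatorname{cum}(\tilde X_1,\tilde X_1,\tilde X_2)=2v^2$ and $c_{12}=8v^3$,

$$v=2\operatorname{cum}(\tilde X_1,\tilde X_1,\tilde X_2)^2/c_{12}.$$

The same formula holds if $X_1^2$ has an unknown nonzero coefficient. Thus the nonlinear edge reveals the hidden variance, and with it $\sigma_1^2$.

### 3.2 Rank Deficiency of the Nonlinear Cumulant Matrix

Let $\tilde M(\theta)=\sum_\alpha\mathbb E[\tilde X^\alpha]\theta^\alpha/\alpha!$ be the formal moment series, and let $\tilde K=\log\tilde M$ be the cumulant series. No convergence is needed. Write $\partial_i=\partial/\partial\theta_i$. For a trial error variance $d$, define

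$$R^d_{i,a}=\frac{(\partial_i-d\theta_i)^a\tilde M}{\tilde M}.$$

Equivalently, $R^d_{i,0}=1$ and $R^d_{i,a+1}=\partial_iR^d_{i,a}+(\partial_i\tilde K-d\theta_i)R^d_{i,a}$. The coefficients of these series are therefore polynomials in $d$ and the measured cumulants.

**Definition 2 (Nonlinear cumulant matrix).** Put $N=6k^5$. For a vertex $j$, a set $S\not\ni j$ and a vector $d=(d_i)_{i\in S}$, the matrix $\mathcal C_{j;S}(d)$ has $1+k|S|$ rows. They list the coefficients of

$$\partial_j\tilde K\qquad\text{and}\qquad R^{d_i}_{i,a}\quad(i\in S,\ 1\le a\le k).$$

The columns are indexed by the monomials of degree at most $N$ that involve some variable other than $\theta_j$.

Only cumulants of order at most $N+k$ occur. We write a row vector as $(\omega,g)$, where $\omega$ multiplies the first row and $g_i(x)=\sum_{a=1}^kg_{ia}x^a$ collects the entries for vertex $i$.

**Theorem 1 (Rank constraints).** *Assume model (1) and Conditions 1–3. Let $S\not\ni j$ contain no isolated vertex, and let $0\le d_i\le\bar d_i$ for $i\in S$.*

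*(a) Suppose $j$ is not a stem root. Then $\operatorname{Rank}\mathcal C_{j;S}(d)\le k|S|$ if and only if*

$$j\text{ is a leaf},\qquad Pa(j)\subseteq S,\qquad d_i=\sigma_i^2\ \text{ for all }i\in Pa(j).$$

*In that case the left kernel is spanned by $(-1,(f_{ji})_{i\in S})$.*

*(b) Suppose $j$ is a stem root with child $\ell$. Then any nonzero left null vector has $g_\ell\neq0$ and $g_i=0$ for $i\ne\ell$. If such a vector exists and $\ell$ is not a leaf, then $d_\ell=\sigma_\ell^2$.*

The proof is in Appendix A.

**Remark 1.** The theorem holds for every choice of coefficients and noises allowed by Section 2. In case (a), finitely many cumulants certify that $X_j$ is independent of the remaining hidden variables given $X_S$. In case (b), a rank deficiency still finds a true adjacency.

**Remark 2.** Nonlinearity is essential. If $X_2=bX_1+n_2$ with $X_1$ Gaussian, the matrix for $j=2$ and $S=\{1\}$ loses rank for every $d_1\ne\operatorname{Var}(\tilde X_1)$. This reflects the classical ambiguity of linear errors-in-variables regression [Reiersøl, 1950].

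**Proposition 1 (First-order identification).** *Assume model (1) and Conditions 1–2. For a leaf $j$, the map $(g,d)\mapsto(-1,g)\,\mathcal C_{j;Pa(j)}(d)$ has injective derivative at the true mechanisms and error variances.*

Every vertex is a leaf of the submodel formed by itself and its ancestors. Given the graph, Proposition 1 is thus the usual rank condition for local minimum-distance estimation at the parametric rate.

## 4 Application to Causal Structure Learning

Theorem 1 suggests removing one leaf at a time. A finite-sample guarantee needs quantitative versions of the conditions. For a polynomial or a vector, $\|\cdot\|$ denotes the largest absolute coefficient.

**Assumption 1 ($(\lambda,C)$-regularity).** Let $0<\lambda\le1/2$, and suppose $\mathcal G$ has in-degree at most $\Delta$.

1. On each edge, $\|f_{ji}\|\le1/\lambda$, and the leading coefficient has modulus at least $\lambda$.
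2. For all $i$, $\mathbb E|X_i|^C\le\lambda^{-C}$ and $\sigma_i^2,\bar d_i\in[0,1/\lambda]$. For non-isolated $i$, $\sigma_i^2\le\bar d_i$.
3. $\mathbb E[u(n_i)^2]\ge\lambda$ for all $i$ and all monic polynomials $u$ of degree at most $2k^3$.
4. Each non-isolated leaf $\ell$ has $|\kappa_a(n_\ell)|\ge\lambda$ for some $3\le a\le k$, or satisfies $\bar d_\ell\le\sigma_\ell^2+\operatorname{Var}(n_\ell)-\lambda/2$.

For any fixed $C$, every model of Section 2 is regular for small enough $\lambda$, once infinite bounds are replaced by $1/\lambda$. The value of $\lambda$ can depend on the depth of the graph, because moments can grow along paths.

A *candidate* is a tuple $(j,S,g,d)$ with $j\notin S$ and $|S|\le\Delta$, such that $\lambda\le\|g_i\|\le1/\lambda$ and $0\le d_i\le\bar d_i$ for $i\in S$. Its *residual* is $\|(-1,g)\,\mathcal C_{j;S}(d)\|$.

**Algorithm 1 (Peeling under measurement error).**

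*Input:* samples of $\tilde X$, the numbers $k,\Delta,\lambda$, and the bounds $\bar d_i$.

1. Estimate all moments of order at most $N+k$ by median of means. Let $V$ be the set of all vertices.
2. While $V$ is nonempty:
   - Using only the variables in $V$, estimate the residuals of a $\lambda^{C_1}$-net of the candidates.
   - Among those with estimated residual at most $\lambda^{C_0}/2$, choose one with the smallest $|S|$. Stop with failure if there is none.
   - For each $i\in S$, record the edge $i\to j$ with the estimates $g_i,d_i$, and replace $\bar d_i$ by $\min(\bar d_i,\,d_i+\lambda/4)$.
   - Remove $j$ from $V$.
3. Return the recorded graph $\hat{\mathcal G}$.

**Complexity analysis.** A candidate has at most $(k+1)\Delta$ real parameters, and its matrix has at most $(p+1)^N$ columns. For fixed $k$ and $\Delta$, the running time is polynomial in $p$, $1/\lambda$ and the sample size.

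**Theorem 2 (Correctness and sample complexity).** *There are constants $C_0,C_1,C$, depending only on $k$ and $\Delta$, with the following property. Suppose model (1) satisfies Conditions 1–2 and is $(\lambda,C)$-regular. Let $0<\eta<1$. Given at least $\lambda^{-C}\log(p/\eta)$ independent samples, with probability at least $1-\eta$:*

*(a) $\hat{\mathcal G}$ is Markov equivalent to $\mathcal G$.*

*(b) The reversed edges, if any, form disjoint directed paths of $\mathcal G$. Each path starts at a root, and each of its other vertices has exactly one parent.*

*(c) Every correctly oriented edge $i\to j$ has $\|g_i-f_{ji}\|\le\lambda/4$ and $|d_i-\sigma_i^2|\le\lambda/4$.*

The proof is in Appendix B. By (a), all hidden d-separation relations are recovered. Part (b) can give much more: in a complete DAG, every edge is correctly oriented except possibly the one between the first two vertices. Since $\lambda$ may always be decreased, (c) gives any desired accuracy at polynomial cost.

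## 5 Related Works

Causal discovery from single noisy measurements has been studied mainly in linear models [K. Zhang *et al.*, 2018; Dai *et al.*, 2022; Yang *et al.*, 2022; H. Zhang *et al.*, 2025]. Saeed *et al.* [2020] treat Gaussian hidden variables under a specified measurement mechanism. Sajadi [2026] uses external signal-to-noise certificates. Li *et al.* [2026] obtain nonlinear rank constraints from density Hessians between groups of observed variables.

For a single regression, nonlinearity is known to remove the need for side information. Huang and Huwang [2001] treat a polynomial model under distributional assumptions. Schennach and Hu [2013] treat nonparametric regression, and Pöllänen and Marttinen [2023] add covariates. Gassiat *et al.* [2022] identify light-tailed multivariate signals under unknown noise, with logarithmic estimation rates. Such rates are unavoidable for nonparametric regression with Gaussian errors [Fan and Truong, 1993]. To our knowledge, no earlier result learns a nonlinear graph under unknown error variances with a bounded cumulant order, or with polynomial time and sample size.

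Several ingredients are classical. Mixed cumulants were used for errors in variables by Geary [1942]. The operator $\partial-d\theta$ is the Hermite correction used when the error variance is known [Cheng and Schneeweiss, 1998]. Additive mechanisms and leaf removal come from error-free causal discovery [Bühlmann *et al.*, 2014; Peters *et al.*, 2014]. Eliminating operators by iterated commutators is familiar from the bispectral problem [Duistermaat and Grünbaum, 1986]. The field in Appendix B is a version of Robinson's asymptotic field [Lightstone and Robinson, 1975].

## 6 Conclusion

Under Conditions 1–3, cumulants of bounded order give exact rank constraints for additive polynomial models with Gaussian measurement error. Under Assumption 1, they yield a polynomial-time learning algorithm that needs no faithfulness assumption.

The guarantee is theoretical. The order $6k^5+k$ is not optimized, and the constants in Theorem 2 come from a compactness argument and are not explicit. We have not determined whether the rank deficiency permitted at a stem root ever occurs. Linear edges, interactions between parents and non-Gaussian errors are not covered.

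## Appendix A: Proof of Theorem 1

### A.1 Formal setting

Order the vertices so that parents precede children. Let $M$ be the moment series of $X$, and $\phi_i(\theta_i)$ that of $n_i$. Write $M_{\le\ell}$ and $M_{<\ell}$ for $M$ with all other variables set to zero.

Put $x_i=\partial_i$, so that $P(x)M$ is the series $\mathbb E[P(X)e^{\theta\cdot X}]$. Write $F\equiv_L0$ if all coefficients of $F$ of total degree at most $L$ vanish. Multiplying by a series preserves this property, as does setting variables to zero. A differential operator of order $a$ lowers $L$ by at most $a$.

We use three facts.

**(M1)** With $t=\theta_\ell$ and $f=\sum_if_{\ell i}(x_i)$, we have $M_{\le\ell}=\phi_\ell(t)e^{tf}M_{<\ell}$.

**(M2)** If $P\ne0$ has degree at most $2k^3$, then $\mathbb E[P(X)^2]\ne0$. Hence $P(x)M\not\equiv_{\deg P}0$, even after the variables absent from $P$ are set to zero.

**(M3)** If $j$ is a root with first child $c$, then $M_{<c}=\phi_j(\theta_j)M'$, where $M'$ does not involve $\theta_j$.

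Facts (M1) and (M3) follow from independence. For (M2), Condition 2 gives item 3 of Assumption 1 for some $\lambda\in(0,1)$. Let $X_\ell$ be the last variable in $P$, and let $P_1$ be the leading coefficient of $P$ in that variable. Conditioning on the earlier variables gives $\mathbb E[P^2]\ge\lambda\,\mathbb E[P_1^2]$. Iterating,

$$\mathbb E[P(X)^2]\ge\lambda^{\deg P}c_P^2, \tag{2}$$

where $c_P$ is the lexicographically leading coefficient of $P$.

Put $\delta_i=\sigma_i^2-d_i$. Since $\tilde M=M\exp(\sum_i\sigma_i^2\theta_i^2/2)$, the vector $(\omega,g)$ is a left null vector exactly when some series $\psi$ satisfies

$$\Big(\omega x_j+\psi(\theta_j)+\sum_{i\in S}g_i(x_i+\delta_i\theta_i)\Big)M\equiv_N0. \tag{3}$$

Let $\chi_i=\phi_i'/\phi_i+\delta_i\theta_i$. Call the shift $\delta_i$ *admissible* if one of the following holds:

- $\delta_i=0$;
- $i$ has a child;
- $i$ has a parent, and $\chi_i$ has a nonzero coefficient in some degree $1,\dots,k-1$.

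The linear coefficient of $\chi_i$ is $\operatorname{Var}(n_i)+\delta_i$. Its coefficient in degree $a\ge2$ is $\kappa_{a+1}(n_i)/a!$. So Condition 3 makes all shifts in (3) admissible.

### A.2 Four lemmas

In the first two lemmas, fix $\ell$ and write $t=\theta_\ell$, $f_i=f_{\ell i}(x_i)$, $f=\sum_if_i$ and $\chi=\chi_\ell$. Consider a relation

$$\Big(\sum_{i<\ell}A_i+q(x_\ell+\delta_\ell t)+w(t)\Big)M_{\le\ell}\equiv_L0. \tag{4}$$

Here the sum is finite, and $A_i$ is a differential operator in $\theta_i$ alone, with power series coefficients. Also $q$ is a polynomial of degree at most $k$, and $w=\sum_mw_mt^m$. Define $b_a=(\partial_t+\chi)^a1=\sum_mb_{a,m}t^m$ and $\operatorname{ad}_fA=fA-Af$.

**Lemma 1.** *Relation (4) implies, for every $m\ge1$,*

$$\Big(\frac{(-1)^m}{m!}\sum_{i\in Pa(\ell)}\operatorname{ad}_{f_i}^mA_i+\sum_{a=1}^k\frac{b_{a,m}}{a!}q^{(a)}(f)+w_m\Big)M_{<\ell}\equiv_{L-km}0. \tag{5}$$

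*Proof.* Insert (M1) into (4) and apply $\phi_\ell^{-1}e^{-tf}$. This turns $A_i$ into $\sum_m(-t)^m\operatorname{ad}^m_{f_i}A_i/m!$. It turns $x_\ell+\delta_\ell t$ into $f+\partial_t+\chi$. Since $f$ commutes with $\partial_t+\chi$, Taylor's formula applies to $q$. The left side of (5) is the resulting coefficient of $t^m$.

For the precision, let $F=\sum F_at^a\equiv_L0$. Then $F_{m-a}\equiv_{L-m+a}0$, so $f^aF_{m-a}\equiv_{L-km}0$ for $0\le a\le m$. ∎

**Lemma 2.** *Suppose (4) holds with $L=4k^3$. Suppose that for every parent $i$ of $\ell$,*

$$A_i=u_i(x_i)+v_i(\alpha_ix_i+\gamma_i\theta_i),$$

*with polynomials $u_i,v_i$, where $\deg v_i\le2k$ and $\gamma_i\ne0$. If $q$ is nonconstant, suppose also that $w=0$, and that either $\delta_\ell=0$ or $\ell$ is a leaf with admissible shift. Then $q$ and all the $v_i$ are constant.*

*Proof.* Let $\mu\geq0$ be the largest degree of the $v_i$, with $\mu=0$ if none is nonconstant. We have $e^{-tf}\theta_ie^{tf}=\theta_i-tf_i'$. So the first term of (5) vanishes for $m>\mu$. For $m=\mu\ge1$ it equals

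$$Q=\sum_{i:\,\deg v_i=\mu}c_i\,f_i'(x_i)^\mu,\qquad c_i\ne0.$$

The summands involve different variables, and each $f_i'$ is nonconstant. Hence $Q$ is nonconstant, of degree at most $2k^2$.

For $\max(\mu,1)\le m\le3k^2$, the operator in (5) is thus a polynomial in $x$ of degree at most $2k^2$. The precision is at least $k^3\ge2k^2$. By (M2), this polynomial is zero.

If $q$ is constant and $\mu\ge1$, the choice $m=\mu$ makes $Q$ constant, which is false. It remains to exclude $h:=\deg q\ge1$.

If $\ell$ is a root, the hypotheses force $\delta_\ell=0$. Setting all variables but $t$ to zero in (4) gives $(q(x_\ell)+c)\phi_\ell\equiv_L0$ for a constant $c$. This contradicts (M2).

Now let $\ell$ have a parent. Then $\chi$ has a nonzero coefficient in some degree $1,\dots,k-1$. For $\delta_\ell\ne0$ this is admissibility. For $\delta_\ell=0$, the linear coefficient is $\mathbb E[(X_\ell-f(X)-\chi(0))^2]$, which is nonzero by (M2).

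The polynomials $q^{(a)}(f)$, $1\le a\le h$, have distinct degrees. Therefore

$$b_{a,m}=0\qquad(1\le a\le h,\ \ \mu<m\le3k^2). \tag{6}$$

Since $b_1=\chi$, the series $\chi$ agrees through degree $3k^2$ with a polynomial of some degree $e$, where $1\le e\le\mu$. By induction, $b_a$ agrees through degree $3k^2-a+1$ with a polynomial of degree exactly $ae$.

As $he\le2k^2\le 3k^2-h+1$, we get $b_{h,he}\ne0$. So (6) forces $he\le\mu$. For $a<h$ it follows that $ae<\mu$, and hence $b_{a,\mu}=0$. The choice $m=\mu$ now says that $Q$ plus a constant is zero, a contradiction. ∎

**Lemma 3.** *Let $U$ be a finite nonempty set of vertices. For $i\in U$, let $q_i$ be nonconstant of degree at most $k$, and let $\delta_i$ be admissible. Let $\ell$ be the last vertex among $U$ and the children of those $i\in U$ with $\delta_i\ne0$. Then for every constant $c$,*

$$\Big(c+\sum_{i\in U}q_i(x_i+\delta_i\theta_i)\Big)M_{\le\ell}\not\equiv_{4k^3}0.$$

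*Proof.* Suppose otherwise. Absorb $c$ into one of the $q_i$. Apply Lemma 2, treating $q_i$ as $u_i$ when $\delta_i=0$ and as $v_i$ otherwise.

If $\ell\in U$, then $\delta_\ell=0$ or $\ell$ is a leaf, so the lemma makes $q_\ell$ constant. If $\ell\notin U$, then $\ell$ has a parent $i\in U$ with $\delta_i\ne0$, and the lemma makes $q_i$ constant. Both conclusions are false. ∎

**Lemma 4.** *Let $A=\sum_{a=0}^Rc_a(s)\partial_s^a$ with $R<2k^2$. Suppose that series $y_0,\dots,y_R$ satisfy $Ay_a\equiv_{5k^5}0$, and that every nontrivial linear combination of them has a nonzero coefficient of degree at most $kR$. Then $c_R\equiv_{k^5}0$.*

*Proof.* After a change of basis, the $y_a$ have vanishing orders $\nu_0<\dots<\nu_R\le kR$. Their Wronskian $W$ has vanishing order $\sum_a(\nu_a-a)<4k^5$. Indeed, its coefficient in that degree is a nonzero multiple of a Vandermonde determinant. Cramer's rule gives $Wc_R\equiv_{5k^5}0$, and the claim follows. ∎

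### A.3 The main argument

If $j$ is a leaf, then $n_j$ is independent of all other hidden variables. Hence $x_jM=(\sum_if_{ji}(x_i)+\phi_j'/\phi_j)M$. This proves the "if" direction of (a).

Conversely, let $(\omega,g)\ne0$ satisfy (3). Discard from $S$ every $i$ with $g_i=0$, and put $S'=\{i\in S:\delta_i\ne0\}$. Let $\ell$ be the last vertex among $S\cup\{j\}$ and the children of $S'\cup\{j\}$. Restrict (3) to $M_{\le\ell}$.

If $\ell\in S$, then $\delta_\ell=0$ or $\ell$ is a leaf, as Lemma 2 requires. When using that lemma, we treat $g_i$ as $v_i$ for $i\in S'$, and as part of $u_i$ otherwise.

**Case 1: $\ell=j$.** Then $j$ is a leaf. By (M1), we may replace $\omega x_j$ with $\omega\sum_if_{ji}(x_i)+\omega\phi_j'/\phi_j$. Lemma 2, with $q=0$, shows that $S'$ contains no parent of $j$.

Now set $\theta_j=0$. This gives a relation of the kind considered in Lemma 3, with $q_i=\omega f_{ji}+g_i$ and with nonzero shifts only on $S'$. All children of $S'$ precede $j$. So Lemma 3 makes every $q_i$ constant, and hence zero.

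Thus $g_i=-\omega f_{ji}$ for all $i$, and $\omega\ne0$. It follows that $S=Pa(j)$ and $S'=\emptyset$. This is the conclusion of (a).

**Case 2: $\ell\ne j$, and $\ell$ is not a child of $j$.** Lemma 2 places no restriction on $A_j=\omega x_j+\psi$. If $\ell\in S$, it makes $g_\ell$ constant. Otherwise $\ell$ has a parent $i\in S'$, and it makes $g_i$ constant. So this case cannot occur.

**Case 3: $\ell$ is a child of $j$.** We show that $j$ is a stem root and that (b) holds. Write $s=\theta_j$, $t=\theta_\ell$, $h=f_{\ell j}(x_j)$ and $\nu=\deg h\ge2$. As before, $f=\sum_if_{\ell i}(x_i)$.

*Step 1: $\psi$ is not close to a polynomial of low degree.* We claim that

$$\psi^{(m)}\not\equiv_{k^5}0\qquad\text{for every }m\le2k+1. \tag{7}$$

Otherwise $\psi$ can be replaced by a polynomial of degree at most $2k$, and (3) remains true to precision $4k^3\le k^5$. Lemma 2, with $v_j=\psi$, $\alpha_j=0$ and $\gamma_j=1$, makes this polynomial constant. Lemma 3 then gives $(\omega,g)=0$, a contradiction.

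We will contradict (7) by means of Lemma 4. For this, note that by induction

$$\operatorname{ad}_h^m\psi=c^m\psi^{(m)}(s)\,\partial_s^{m(\nu-1)}+\text{terms of lower order}, \tag{8}$$

where $c\neq0$ is the leading coefficient of $h'$.

*Step 2: $j$ is a root and $\ell$ is its only child.* For $m>k$, the operators $\omega x_j$ and $g_i(x_i+\delta_i\theta_i)$, $i<\ell$, contribute nothing to (5). What remains is a nonzero multiple of $\operatorname{ad}_h^m\psi$, plus a combination of the $k$ polynomials $g_\ell^{(a)}(f)$. Here $g_\ell=0$ if $\ell\notin S$.

Some nontrivial combination of the $k+1$ relations with $k<m\le2k+1$ eliminates these polynomials. It gives an operator $A$ in $s$ alone such that

$$AM_{<\ell}\equiv_{N-3k^2}0. \tag{9}$$

Let $m$ be the largest index used, and put $R=m(\nu-1)<2k^2$. By (8), $A$ has order at most $R$, and its coefficient of $\partial_s^R$ is a nonzero multiple of $\psi^{(m)}$. Also $N-3k^2-kR\ge5k^5$.

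Suppose $j$ has a parent. Put $F=\sum_if_{ji}(x_i)$, and let $\rho(s)$ be the moment series of $F(X)$. Apply $F^a$, which commutes with $A$, to (9). Then set all variables but $s$ to zero. By (M1),

$$A\big(\phi_j\,\rho^{(a)}\big)\equiv_{5k^5}0\qquad(0\le a\le R).$$

A nontrivial combination of the series $\phi_j\rho^{(a)}$ has the form $\phi_j\,u(\partial_s)\rho$, with $u\ne0$ of degree at most $R$. If it vanished through degree $R$, we would have $\mathbb E[u(F(X))^2]=0$, contrary to (M2). So Lemma 4 applies and contradicts (7).

Thus $j$ is a root. Suppose it has another child. Its first child $c$ then precedes $\ell$. Restrict (9) to the variables $s$ and $\theta_c$. By (M1) and (M3), the restricted moment series is $e^{\theta_cf_{cj}(\partial_s)}\phi_j(s)$ times an invertible series in $\theta_c$. Hence

$$A\big(f_{cj}(\partial_s)^a\phi_j\big)\equiv_{5k^5}0\qquad(0\le a\le R).$$

By (M2), no nontrivial combination of the series $f_{cj}(\partial_s)^a\phi_j$ vanishes through degree $kR$. Lemma 4 again contradicts (7).

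*Step 3: $\deg g_\ell\ge2$.* Let $\theta'$ denote the variables before $\ell$ other than $s$. By Step 2, (M3) and (M1),

$$M_{<\ell}=\phi_j(s)M'(\theta'),\qquad M_{\le\ell}=\Phi(s,t)\,\Gamma(\theta',t),$$

where $\Phi=e^{th}\phi_j$ and $\Gamma=\phi_\ell\, e^{t(f-h)}M'$.

Suppose $g_\ell(y)=by$, where $b=0$ is allowed. Set $\theta'=0$ in (3) and divide by $\Gamma(0,t)$. For some series $w$, we obtain

$$(H+w(t))\Phi\equiv_N0,\qquad H=u(\partial_s)+\psi(s),\qquad u(x)=\omega x+b\,f_{\ell j}(x).$$

If $u=0$, then $\psi'\equiv_{N-1}0$, contrary to (7). Otherwise $e=\deg u$ lies between $1$ and $k$.

We also have $(\partial_t-h)\Phi=0$. The commutator of $\partial_t-h$ with $H+w$ is $w'-[h,H]$. Commuting once more with $H+w$ gives

$$[H,[h,H]]\,\Phi\equiv_{N-2k}0.$$

By (8), this operator has order at most $R=e+\nu-2$, and its coefficient of $\partial_s^R$ is a nonzero multiple of $\psi''$. Taking coefficients of $t^a$, it annihilates $h^a\phi_j$ to precision $5k^5$ for $0\le a\le R$. As in Step 2, (M2) and Lemma 4 contradict (7).

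*Step 4: $j$ is the only parent of $\ell$.* Set $t=0$ in (3). The term of $\ell$ becomes $\bar g(f)M_{<\ell}$, where $\bar g=\sum_{a\geq0}b_a(0)g_\ell^{(a)}/a!$ has the same degree as $g_\ell$. So for some series $B_1,B_2$,

$$\bar g(f)M_{<\ell}\equiv_N B_1(s)M'+\phi_jB_2(\theta').$$

Apply the linear operation

$$Y\mapsto Y-Y|_{s=0}\,\phi_j-Y|_{\theta'=0}\,M'+Y(0)\,\phi_jM'.$$

It preserves the precision and annihilates the right side. It maps the left side to

$$\big(\bar g(f)-P_1(x_j)-P_2(x')\big)M_{<\ell},$$

where $P_1,P_2$ are polynomials of degree at most $k^2$, and $x'$ denotes the derivatives in $\theta'$. By (M2), $\bar g(f)=P_1(x_j)+P_2(x')$.

If $i\ne j$ were a parent of $\ell$, differentiating this identity in $x_i$ and $x_j$ would give $\bar g''(f)\,f_{\ell j}'\,f_{\ell i}'=0$. This is impossible by Step 3. So $j$ is a stem root.

*Step 5: $S=\{\ell\}$.* Now $\Gamma=\phi_\ell M'$. Set $s=t=0$ in (3) and multiply by $\phi_j(s)$. For some constant $c$, this gives

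$$\Big(c+\sum_{i\in S\setminus\{\ell\}}g_i(x_i+\delta_i\theta_i)\Big)M_{<\ell}\equiv_N0.$$

All children of $S'\setminus\{\ell\}$ precede $\ell$. So Lemma 3 gives $S=\{\ell\}$. Finally, if $\delta_\ell\ne0$, then $\ell$ is a leaf by the choice of $\ell$. This proves (b) and completes the proof of Theorem 1. ∎

### A.4 Proof of Proposition 1

Write $f_i=f_{ji}(x_i)$. The derivative of $f_{ji}(x_i+\delta\theta_i)$ at $\delta=0$ is $[f_i,\theta_i^2/2]=\theta_if_i'+f_i''/2$. Let $(\dot g,\dot d)$ lie in the kernel of the derivative, and put $\dot\delta=-\dot d$. Then for some series $w$,

$$\Big(w(\theta_j)+\sum_{i\in Pa(j)}\big[\dot g_i(x_i)+\dot\delta_i(\theta_if_i'+f_i''/2)\big]\Big)M_{\le j}\equiv_N0.$$

By Lemma 1 with $m=1$ and by (M2), the polynomial $\sum_i\dot\delta_if_i'(x_i)^2$ is constant. So $\dot\delta=0$. Setting $\theta_j=0$ and using (M2) again gives $\dot g=0$. ∎

## Appendix B: Proof of Theorem 2

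We first make Theorem 1 stable, uniformly in the number of variables.

**Lemma 5.** *There is $C_0=C_0(k,\Delta)$ with the following property. In a $(\lambda,C_0)$-regular model, let a candidate have residual at most $\lambda^{C_0}$ and no isolated vertex in $S$. Then one of the following holds.*

*(i) The vertex $j$ is a leaf and $S=Pa(j)$. For all $i\in S$, $\|g_i-f_{ji}\|\le\lambda/4$ and $|d_i-\sigma_i^2|\le\lambda/4$.*

*(ii) The vertex $j$ is a stem root with child $\ell$, and $S=\{\ell\}$. If $\ell$ is not a leaf, then $|d_\ell-\sigma_\ell^2|\le\lambda/4$.*

*Proof.* The analysis of (3) in Appendix A uses only (M1)–(M3), the degrees of the $f_{ji}$, and admissibility. It is valid over any field of characteristic zero. It is also valid for an infinite, totally ordered vertex set, provided that $S$ and the parent sets are finite and every nonempty set of children of a vertex has a first and a last element.

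Suppose the lemma fails. For each integer $r\ge1$, choose a counterexample with $C_0=r$ and margin $\lambda_r$. Fix a nonprincipal ultrafilter on the positive integers, and let "almost all" refer to it.

Call a real sequence $(a_r)$ *moderate* if, for some $c$, $|a_r|\le\lambda_r^{-c}$ for almost all $r$. Call it *negligible* if, for every $c$, $|a_r|\le\lambda_r^{c}$ for almost all $r$. Since $\lambda_r\le1/2$, the moderate sequences form a ring. The negligible ones form an ideal that contains no nonzero constant. A moderate sequence that is not negligible has a moderate inverse, defined for almost all $r$. So the quotient $\mathbb F$ is a field of characteristic zero.

Take the ultraproduct of the ordered graphs. Its parent sets have at most $\Delta$ elements, and each vertex with children has a first and a last child. By items 1 and 2 of Assumption 1, each fixed moment of the variables, noises and errors is moderate. So are the mechanism coefficients and the candidate parameters. They define series and polynomials over $\mathbb F$, which satisfy the required hypotheses:

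- The degrees of the $f_{ji}$ are preserved, by item 1.
- Facts (M1) and (M3) persist, because each coefficient is a finite polynomial identity.
- Fact (M2) persists by (2) and item 3. To see this, lift a nonzero polynomial without changing its set of monomials. Its leading coefficient is not negligible, so neither is its mean square.
- The shifts are admissible, by item 4.

The residuals are negligible, so (3) holds exactly over $\mathbb F$, with $\omega=-1$. Each $g_i$ with $i\in S$ is nonzero over $\mathbb F$, because its lifts have norm at least $\lambda_r$.

Appendix A now gives (i) or (ii), with exact equalities over $\mathbb F$. The graphical statements then hold for almost all $r$. The parameter differences are negligible, so they are at most $\lambda_r^3\le\lambda_r/4$ for almost all $r$. This contradicts the choice of the counterexamples. ∎

**Estimation.** Each entry of a residual vector is a polynomial of bounded degree, with bounded coefficients, in boundedly many moments and parameters. All these bounds depend only on $k$ and $\Delta$. On the relevant range, the entry is therefore Lipschitz with constant $\lambda^{-c}$, where $c=c(k,\Delta)$.

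Choose $C_1$ so that changing the moments and parameters by at most $\lambda^{C_1}$ changes every residual by at most $\lambda^{C_0}/4$.

There are at most $(p+1)^{N+k}$ moments to estimate. If $C\ge2(N+k)$, each of the corresponding monomials has variance at most $\lambda^{-c'}$, where $c'=c'(k)$. From $T$ samples of a variable with variance $v$, median of means has error at most $\sqrt{32v\log(1/\eta')/T}$ with probability at least $1-\eta'$ [Lugosi and Mendelson, 2019, Theorem 2]. Take $C\ge C_0$ large enough. By a union bound, all moments are then accurate to $\lambda^{C_1}$ with probability at least $1-\eta$.

On this event, every accepted candidate has true residual at most $\lambda^{C_0}$. Also, every candidate with zero residual has an accepted neighbour in the net. The rest of the proof is deterministic.

**Induction.** We claim that the variables in $V$ always follow a $(\lambda,C)$-regular model on the induced subgraph.

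Assume this at the start of a round. A leaf, with its true parents and parameters, is a candidate with zero residual. So the algorithm does not fail. If there is an isolated vertex, the chosen set $S$ is empty. Hence $S$ never contains an isolated vertex, and Lemma 5 applies.

In case (i), a leaf is removed and its parents are recorded correctly. Any new leaf belongs to $S$. Item 3 gives $\operatorname{Var}(n_i)\ge\lambda$, so the updated bounds for $i\in S$ satisfy

$$\sigma_i^2\le\bar d_i\le\sigma_i^2+\lambda/2\le\sigma_i^2+\operatorname{Var}(n_i)-\lambda/2.$$

Thus items 2 and 4 persist. Items 1 and 3 are unaffected.

In case (ii), a stem root $j$ is removed, and its only edge is recorded in reverse. Its child $\ell$ becomes a root with noise $f_{\ell j}(X_j)+n_\ell$, which is independent of the other remaining noises. Conditioning on $X_j$ shows that this noise satisfies item 3. If $\ell$ has a child, its updated bound is valid. Otherwise $\ell$ is now isolated, and no valid bound is required. No new non-isolated leaf appears. This proves the claim.

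**The output.** Each round records exactly the remaining edges at the removed vertex, directed into it. So $\hat{\mathcal G}$ is a DAG with the skeleton of $\mathcal G$. The correctly oriented edges come from case (i), which proves (c).

A remaining vertex loses a parent only in case (ii), and that parent is then its only one. Hence the head of a reversed edge has exactly one parent in $\mathcal G$. Its tail is either a root of $\mathcal G$ or the head of an earlier reversed edge. Each vertex is the tail of at most one reversed edge. This proves (b).

The vertices on these paths have at most one parent in both graphs, and all other vertices keep their parent sets. The two graphs therefore have the same skeleton and the same V-structures. They are Markov equivalent [Verma and Pearl, 1990], which proves (a). ∎
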